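\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Net}{\mathcal{G}}
\newcommand{\wbar}{\bar w}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Learning in Routing Games with Infinitely Many Network States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Travelers repeatedly play the Wardrop equilibrium of a public Bayesian belief about an unknown network state, and the belief is updated from noisy costs on the used edges. Wu and Amin showed that beliefs and loads converge to a rest point when every state has positive prior probability. We allow a compact, possibly infinite-dimensional, set of states with jointly continuous and strictly increasing costs, an arbitrary prior, and \emph{any} true state in its support. Beliefs can then oscillate forever. We prove that on series-parallel networks the loads nevertheless converge almost surely to a single rest load, along a set of stages of density one. They converge along all stages if, in addition, the noise is independent across edges and the prior is within constant factors of a product over the edges. Both conclusions hold on every network under a one-sided condition on free-flow times. Counterexamples show that these qualifications cannot simply be dropped. In particular, Braess's paradox can make correctly specified learning cycle among three rest loads. We also give a rate bound when the true costs have slopes bounded away from zero.
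\end{abstract}

\textbf{Keywords:} Routing games, Bayesian learning, Self-confirming equilibrium, Series-parallel networks, Braess's paradox.

\section{Introduction}\label{sec:intro}

After a road is damaged or rebuilt, its travel time is an unknown function of its load. A navigation service can estimate this function only at the loads that actually occur, and these loads respond to the estimates that it publishes. In this paper, we ask whether traffic settles down under this feedback when the unknown cost functions range over a continuum.

We use the model of \citet{wu2019} (Sec.~\ref{sec:model}). In each stage, non-atomic travelers play the Wardrop equilibrium of a public belief, and an information system updates the belief from noisy costs on the used edges. Their Theorem~1 states that beliefs and loads converge almost surely to a \emph{rest point}, at which the load is an equilibrium for the belief and the belief is correct on the used edges. This is a form of self-confirming equilibrium \citep{fudenberg1993}. The theorem needs the true state to have positive prior probability. It therefore does not apply when even one capacity or delay has a prior density.

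Our work belongs to the literature on learning in games with unknown costs. \citet{wu2022} extend the convergence theorem to continuous games and show that distinguishable states lose their belief exponentially fast. \citet{macault2022} obtain complete learning on series-parallel networks from noiseless observations and sufficiently variable demand. Both results concern finitely many states. \citet{meigs2017} treat least squares estimation of the slopes of linear costs, and \citet{fudenberg2026} treat steady states of travelers who become patient and long-lived.

For general state spaces, the classical martingale argument \citep{easley1988} gives convergence at \emph{prior-almost every} state. The recent global results of \citet{kaji2026} on regression with a chosen regressor are also of this type. Such results leave out an unspecified null set, and so decide nothing about a given true state. At a given state, the posterior is known to concentrate on the parameters that best fit the past data \citep{schwartz1965,berk1966,esponda2021,fudenberg2023}. This does not by itself make actions converge.

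Our main result (Theorem~\ref{thm:main}, Sec.~\ref{sec:conv}) holds at \emph{every} true state in the support of the prior, for compact state spaces and jointly continuous, strictly increasing costs. There are only finitely many rest loads, and the process spends all but a vanishing fraction of the stages near them. If the network is series-parallel, or if free-flow times satisfy a one-sided condition, then a single rest load is selected. If the edges are also weakly dependent, in the sense of condition (C3) below, then the whole sequence of loads converges. The theorem contains that of Wu and Amin, and in their setting it adds that the squared distances of the loads from their limit are summable.

Since beliefs need not converge, we cannot pass from beliefs to loads by continuity. We use instead that the belief is accurate at frequently observed loads, although it may forget rare ones. On a series-parallel network, a rest load that is still remembered can be replaced only by a cheaper one, and this rules out cycles. An induction over the edges, ranked by how often they have been used, then rules out rare excursions.

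Finally, Sec.~\ref{sec:rest} gives a rate bound, a condition for complete learning, and counterexamples (Theorem~\ref{thm:sharp}). After one parallel edge and one series edge are added, every network that is not series-parallel admits perpetual learning cycles. Cycles among three actions are known for misspecified learners \citep{esponda2021,li2024}. In our example, the model is correctly specified. Sec.~\ref{sec:end} states what remains open.

\section{Model}\label{sec:model}

\subsection{Routing Game}

The network is a directed graph with a finite edge set $\E$, one origin, one destination, and demand $D>0$. A route is a simple path from the origin to the destination, and every edge lies on a route. Let $\W\subset[0,D]^{\E}$ be the polytope of edge load vectors obtained by splitting the demand among the routes. We write $\supp(w)=\{e:w_e>0\}$. A network is \emph{series-parallel} if it is built from single edges by series and parallel composition.

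In state $s\in\St$, edge $e$ has mean cost $\ell_e^s(x)$ at load $x$. The costs observed in stage $k$ are perturbed by a noise vector $\epsilon^k\in\mathbb R^{\E}$. We assume:
\begin{itemize}
\item[(A1)] $\St$ is a compact metric space. Each map $(s,x)\mapsto\ell_e^s(x)$ is continuous on $\St\times[0,D]$ and strictly increasing in $x$.
\item[(A2)] The $\epsilon^k$ are independent with law $N(0,\Sigma)$, where $\Sigma$ is positive definite. Its smallest and largest eigenvalues are $\sigma_-^2$ and $\sigma_+^2$.
\end{itemize}
For example, $\St$ may consist of all cost profiles with values in a given bounded range and slopes between two given positive constants.

The set $\Delta(\St)$ of beliefs is a compact metric space under weak convergence. For a belief $\theta$, let $\ell_e^\theta(x)=\int\ell_e^s(x)\,\theta(ds)$ and $\ell^\theta(w)=(\ell_e^\theta(w_e))_{e\in\E}$.

\begin{definition}
The Wardrop equilibrium load $w(\theta)$ is the vector $w\in\W$ such that
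\begin{equation}\label{eq:vi}
\ip{\ell^\theta(w)}{v-w}\ge0\qquad\text{for all }v\in\W .
\end{equation}
\end{definition}
This load exists and is unique, because it minimizes a strictly convex potential \citep{beckmann1956}. Condition \eqref{eq:vi} is closed under limits, so $\theta\mapsto w(\theta)$ is continuous.

\subsection{Information and Belief}

Fix a prior $\theta^0$ and a true state $s^*$ in its support, so that every neighborhood of $s^*$ has positive prior probability. Write $\ell^*=\ell^{s^*}$, and let $w^*$ be the equilibrium load for $\ell^*$. Probabilities refer to the process in the true state.

In stage $k\ge1$, the load is $w^k=w(\theta^{k-1})$. The information system observes $\ell_e^*(w_e^k)+\epsilon_e^k$ for the edges $e\in\E^k=\supp(w^k)$. Let $\Sigma^k$ be the submatrix of $\Sigma$ on $\E^k$, and let $\delta^k(s)=(\ell_e^s(w_e^k)-\ell_e^*(w_e^k))_{e\in\E^k}$. Bayes' rule reads
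\begin{equation}\label{eq:bayes}
\theta^k(ds)\ \propto\ \exp\big(Z_k(s)-\tfrac12V_k(s)\big)\,\theta^0(ds),
\end{equation}
where
\[
Z_k(s)=\sum_{j\le k}\delta^j(s)^{\top}(\Sigma^j)^{-1}\epsilon^j_{\E^j},\qquad
V_k(s)=\sum_{j\le k}\delta^j(s)^{\top}(\Sigma^j)^{-1}\delta^j(s).
\]
Let $N_e(k)$ be the number of stages $j\le k$ that use edge $e$, and let $\E^\infty$ be the set of edges used infinitely often.

\section{Convergence of Learning Dynamics}\label{sec:conv}

We measure the error of a belief on edge $e$ at load $x$ by
\[
h_e(\theta,x)=\int\big(\ell_e^s(x)-\ell_e^*(x)\big)^2\,\theta(ds).
\]
This function is bounded and uniformly continuous. We say that $\theta$ is \emph{exact at $x$} on edge $e$ if $h_e(\theta,x)=0$. It is \emph{consistent with $w$} if it is exact at $w_e$ on every $e\in\supp(w)$. In the terminology of \citet{wu2019}, it then gives no mass to the states that are distinguishable at $w$.

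\begin{definition}
A pair $(\theta,w)$ is a rest point if $w=w(\theta)$ and $\theta$ is consistent with $w$. In this case, $w$ is a rest load.
\end{definition}

A sequence converges \emph{in density} if, for each $\eta>0$, only $o(k)$ of its first $k$ terms are farther than $\eta$ from the limit. Equivalently, it converges along a set of stages of density one. We use three conditions.
\begin{itemize}
\item[(C1)] The network is series-parallel.
\item[(C2)] For all $s$, $e$ and $x>0$: if $\ell_e^s(x)=\ell_e^*(x)$, then $\ell_e^s(0)\le\ell_e^*(0)$.
\item[(C3)] The edges are \emph{weakly dependent}: $\St=\prod_e\St_e$, the function $\ell_e^s$ depends only on $s_e$, the matrix $\Sigma$ is diagonal, and $\theta^0$ has a density bounded above and away from zero with respect to a product $\bigotimes_e\mu_e$ of probability measures.
\end{itemize}
Condition (C2) holds if free-flow times are known. It also holds if each edge has a known positive cost function up to an unknown additive delay, or up to an unknown factor. In (C3), the measures $\mu_e$ are arbitrary. \citet{fudenberg2026} use a density condition of the same kind with Dirichlet factors.

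\begin{theorem}\label{thm:main}
Assume (A1) and (A2). For every prior and every true state in its support, there are finitely many rest loads, and the following hold with probability one.
\begin{itemize}
\item[(a)] The distance from $(\theta^{k-1},w^k)$ to the set of rest points tends to zero in density.
\item[(b)] If (C1) or (C2) holds, then $w^k$ converges in density to a random rest load $\wbar$. Every limit point of $(\theta^k)$ is consistent with $\wbar$.
\item[(c)] If (C3) holds together with (C1) or (C2), then $\lim_{k\to\infty}w^k=\wbar$. Moreover, $(\bar\theta,\wbar)$ is a rest point for every limit point $\bar\theta$ of $(\theta^k)$.
\item[(d)] If $\theta^0(\{s^*\})>0$, then $(\theta^k,w^k)$ converges to a rest point $(\bar\theta,\wbar)$, without any of (C1)--(C3). If also the true costs have slopes at least $\alpha>0$, then $\sum_k\|w^k-\wbar\|^2<\infty$.
\end{itemize}
Parts (a)--(c) remain true if the system uses the update \eqref{eq:bayes} but the actual noise is any martingale difference sequence with uniformly bounded conditional second moments.
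\end{theorem}

Parts (b) and (c) are the main contribution. The first sentence of (d) is the theorem of \citet{wu2019} in the general form given by the classical martingale argument. The proof has four steps.

\subsection{Accuracy at Frequently Observed Loads}

The first lemma says that beliefs fit the past loads, and predict costs at the next load, on average. Its first half is a posterior concentration argument of the kind in \citet{berk1966} and \citet{esponda2021}. The counting in its second half is in the spirit of \citet{russo2013}.

\begin{lemma}\label{lem:fit}
With probability one, for every $e\in\E^\infty$,
\begin{align}
\sum_{j\le k:\ e\in\E^j}h_e(\theta^k,w_e^j)&=o(n_e(k)),\label{eq:past}\\
\sum_{j\le k:\ e\in\E^j}h_e(\theta^{j-1},w_e^j)&=o(n_e(k)),\label{eq:next}
\end{align}
where $n_e(k)=k$. Under (C3), the same holds with $n_e(k)=N_e(k)$.
\end{lemma}

\begin{proof}
For fixed $s$, the martingale $Z_k(s)$ has increments of bounded conditional variance, so $Z_k(s)=o(k)$ almost surely. The same strong law gives $\sum_{j\le k}\|\epsilon^j\|=O(k)$. By (A1), for each $\eta>0$ there is a finite set of states that approximates every cost profile uniformly within $\eta$. Replacing $s$ by its approximation changes $Z_k(s)$ by at most a constant times $\eta\sum_{j\le k}\|\epsilon^j\|$. Hence $\sup_s|Z_k(s)|=o(k)$.

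Given $\gamma>0$, there is a neighborhood $B$ of $s^*$ on which $V_k\le\gamma k/2$ for all $k$. By \eqref{eq:bayes},
\[
\theta^k(\{V_k>\gamma k\})\le\theta^0(B)^{-1}\exp(-\gamma k/4+o(k))\longrightarrow0 .
\]
As $V_k/k$ is bounded, $\int V_k\,d\theta^k=o(k)$. This gives \eqref{eq:past} with $n_e(k)=k$, because $V_k(s)\ge\sigma_+^{-2}\sum_{j\le k}\|\delta^j(s)\|^2$.

Under (C3), the likelihood is a product over edges. Thus $\theta^k$ is at most a fixed constant times $\bigotimes_e\mu_e^k$, where $\mu_e^k$ is $\mu_e$ reweighted by the likelihood factor of edge $e$ and normalized. Also, $s_e^*$ is in the support of $\mu_e$. A martingale with predictable variation $O(N_e(k))$ is almost surely $o(N_e(k))$ on the event $N_e(k)\to\infty$. We can therefore repeat the argument above for $\mu_e^k$, summing only over the uses of $e$ and replacing $k$ by $N_e(k)$. This gives \eqref{eq:past} with $n_e(k)=N_e(k)$.

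We now deduce \eqref{eq:next}. Fix $\eta,\rho>0$. Split $[0,D]$ into $m=m(\eta)$ intervals on which every $h_e(\theta,\cdot)$ varies by at most $\eta$. Let $A_k=o(n_e(k))$ be the largest value of the left side of \eqref{eq:past} up to time $k$. Consider a use $j\le k$ of $e$ that is preceded by $n$ uses with load in the same interval. Then
\[
n\,\big(h_e(\theta^{j-1},w_e^j)-\eta\big)\le A_k .
\]
At most $m(\rho n_e(k)+1)$ uses have $n<\rho n_e(k)$. Each other use contributes at most $\eta+A_k/(\rho n_e(k))$ to \eqref{eq:next}. Hence the left side of \eqref{eq:next}, divided by $n_e(k)$, has upper limit at most $\eta+m\rho\max h_e$. Let $\rho\to0$, and then $\eta\to0$.
\end{proof}

This proof used only the weaker noise assumption in the theorem. The proofs of (a)--(c) are deterministic on the event in Lemma~\ref{lem:fit}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The function $H(\theta)=\sum_ew_e(\theta)\,h_e(\theta,w_e(\theta))$ is continuous and nonnegative. It vanishes exactly when $(\theta,w(\theta))$ is a rest point. Thus the set of rest points is closed, and $H$ is bounded away from zero outside each of its neighborhoods. By \eqref{eq:next}, $\sum_{j\le k}H(\theta^{j-1})=o(k)$, which proves the claim.
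\end{proof}

\subsection{Selection of a Single Rest Load}

For each set $F\subset\E$ that contains a route, the true game restricted to $F$ has a unique equilibrium load. Let $\W_0$ be the finite set of these loads. At a rest point $(\theta,w)$, the vectors $\ell^\theta(w)$ and $\ell^*(w)$ agree on $\supp(w)$. So \eqref{eq:vi} shows that $w$ is the true equilibrium on $F=\supp(w)$. Every rest load thus belongs to $\W_0$, which proves the finiteness claim of the theorem.

Define the total cost and the potential of the true game by
\[
C(w)=\sum_ew_e\ell_e^*(w_e),\qquad \Phi(w)=\sum_e\int_0^{w_e}\ell_e^*(x)\,dx .
\]

\begin{lemma}\label{lem:order}
Let $w\ne w'$ be rest loads. Suppose that a belief $\theta$ is consistent with both, and that $w(\theta)=w'$. Then $C(w')<C(w)$ under (C1), and $\Phi(w')<\Phi(w)$ under (C2).
\end{lemma}

\begin{proof}
Assume (C1). We use a strict form of a standard comparison of flows (see \citealp{milchtaich2006}). Let $x,x'$ be loads on a series-parallel network, where the demand of $x$ is positive and at least that of $x'$. Then some route has $x_e>0$ and $x_e\ge x'_e$ on all its edges, with $x_e>x_e'$ on at least one of them if $x\ne x'$.

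This is clear for one edge, and for a series composition we concatenate the two routes. For a parallel composition, we apply induction to a component in which $x$ has the larger demand, if there is one. Otherwise the two demands agree in each component. We then take a component in which $x\ne x'$, whose demand is necessarily positive, or any component with positive demand if $x=x'$.

Let $r$ be such a route for $w$ and $w'$. Since $w$ is an equilibrium on an acyclic network, the cost of each used edge is the difference of the shortest distances from the origin to its ends. Hence every route made of used edges is shortest. As $w$ is a rest load, these edge costs are the true ones, and $\sum_{e\in r}\ell_e^*(w_e)=C(w)/D$. Similarly, $C(w')/D$ is the least route cost under $\ell^\theta(w')$. Therefore
\[
\frac{C(w')}D\le\sum_{e\in r}\ell_e^\theta(w'_e)<\sum_{e\in r}\ell_e^\theta(w_e)=\sum_{e\in r}\ell_e^*(w_e)=\frac{C(w)}D .
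\]

Now assume (C2). If $w'_e>0$, then $\ell_e^\theta(w'_e)=\ell_e^*(w'_e)$. If $w'_e=0<w_e$, then $\ell_e^\theta(0)\le\ell_e^*(0)$ by consistency with $w$. By \eqref{eq:vi} and strict convexity,
\[
0\le\ip{\ell^\theta(w')}{w-w'}\le\ip{\ell^*(w')}{w-w'}<\Phi(w)-\Phi(w').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Label each stage $j$ by a rest load nearest to $w^j$. We first note the following fact.
\begin{quote}
$(\star)$ Suppose that $k_n\to\infty$, and that the fraction of stages up to $k_n$ with label $w$ is bounded away from zero. Then every limit point of $(\theta^{k_n})$ is consistent with $w$.
\end{quote}
Indeed, by (a), all but $o(k_n)$ of these stages have $\|w^j-w\|\le\eta$. For small $\eta$, they use each $e\in\supp(w)$. By \eqref{eq:past}, one of them has $h_e(\theta^{k_n},w_e^j)=o(1)$. Letting $\eta\to0$ gives $h_e(\theta^{k_n},w_e)\to0$.

Call a rest load \emph{recurrent} if its label has positive upper density. At least one rest load is recurrent. Let $\wbar$ be a recurrent load that minimizes $C$ under (C1), or $\Phi$ under (C2). Let $\varphi(k)$ be the fraction of the first $k$ stages with label $\wbar$.

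Fix $\gamma>0$. We claim that for all large $k$ with $\varphi(k)\ge\gamma$, fewer than $\gamma k$ stages in $(k,2k]$ have another label. If not, there are $k_n\to\infty$ with $\varphi(k_n)\ge\gamma$, and one load $w'\ne\wbar$ that labels a fixed positive fraction of each $(k_n,2k_n]$. Then $w'$ is recurrent. By (a) and compactness, after passing to a subsequence we can choose stages $j_n\in(k_n,2k_n]$ such that $(\theta^{j_n-1},w^{j_n})$ converges to a rest point $(\theta,w')$. Since $\varphi(j_n-1)\ge\gamma/2$, fact $(\star)$ shows that $\theta$ is also consistent with $\wbar$. Lemma~\ref{lem:order} now contradicts the choice of $\wbar$.

Take $\gamma<\min\{1/2,\limsup\varphi\}$ and a large $k$ with $\varphi(k)\ge\gamma$. The claim gives $\varphi(2k)\ge1/2$, so it applies successively to $k,2k,4k,\dots$. Hence $\liminf\varphi\ge1-2\gamma$. As $\gamma$ can be arbitrarily small, $\varphi(k)\to1$. Part (a) gives convergence in density, and $(\star)$ gives the statement about beliefs.
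\end{proof}

\subsection{Exclusion of Rare Excursions}

Under (C3), the belief about an edge is accurate relative to that edge's own number of uses. However, these numbers can grow at very different speeds, and their order can change over time. We need two deterministic facts.

\begin{lemma}\label{lem:compare}
Fix $\wbar\in\W$. For a belief $\theta'$, write $w'=w(\theta')$.
\begin{itemize}
\item[(i)] Let $w(\theta)=\wbar$. Suppose that on each edge with $w'_e\ne\wbar_e$, one of the following holds: $\theta$ and $\theta'$ are both exact at $\wbar_e$; both are exact at $w'_e$; or $\theta$ is exact at $\wbar_e$ and $\theta'$ is exact at $w'_e$. Then $w'=\wbar$.
\item[(ii)] Define
\[
\chi(\theta')=\max_{e\in\supp(w')\cup\supp(\wbar)}\ \min\{h_e(\theta',\wbar_e),\,h_e(\theta',w'_e)\}.
\]
There is $\eta_*>0$ such that, for each $\eta\in(0,\eta_*)$, the function $\chi$ is bounded away from zero on $\{\theta':\eta\le\|w'-\wbar\|\le\eta_*\}$.
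\end{itemize}
\end{lemma}

\begin{proof}
(i) Adding \eqref{eq:vi} for the two beliefs gives
\[
\sum_e\big(\ell_e^{\theta'}(w'_e)-\ell_e^\theta(\wbar_e)\big)(w'_e-\wbar_e)\le0 .
\]
In the three cases, the first factor is the increment from $\wbar_e$ to $w'_e$ of $\ell_e^{\theta'}$, $\ell_e^\theta$ and $\ell_e^*$, respectively. Every term with $w'_e\ne\wbar_e$ would thus be positive, so there is none.

(ii) The function $\chi$ is lower semicontinuous. By compactness, it suffices to rule out a sequence of beliefs with $\chi(\theta')=0$, $w'\ne\wbar$ and $w'\to\wbar$. Along a subsequence, the set $F=\supp(w')\cup\supp(\wbar)$ is constant and the beliefs converge. Their limit has load $\wbar$ and is exact at $\wbar_e$ on every $e\in F$. By \eqref{eq:vi}, $\ip{\ell^*(\wbar)}{v-\wbar}\ge0$ for all $v\in\W$ supported in $F$.

Now take any member of the subsequence. As in (i), $\chi(\theta')=0$ gives $\ip{\ell^{\theta'}(w')-\ell^*(\wbar)}{w'-\wbar}>0$. Together with \eqref{eq:vi} for $\theta'$, this gives $\ip{\ell^*(\wbar)}{w'-\wbar}<0$, a contradiction.
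\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\wbar$ be the load in (b), and let $b_\eta(k)$ count the stages $j\le k$ with $\|w^j-\wbar\|>\eta$. List the numbers $N_e(k)$, $e\in\E^\infty$, as $N_{(1)}(k)\ge\dots\ge N_{(m)}(k)$. Each $N_{(i)}$ is nondecreasing, tends to infinity, and increases by at most one per stage. We prove by induction on $i$ that
\begin{equation}\label{eq:rank}
b_\eta(k)=o(N_{(i)}(k))\qquad\text{for every }\eta>0 .
\end{equation}
Note that \eqref{eq:rank} implies
\begin{equation}\label{eq:rankexact}
\max\{h_e(\theta^k,\wbar_e):\ e\in\E^\infty,\ N_e(k)\ge N_{(i)}(k)\}\longrightarrow0 .
\end{equation}
Indeed, for large $k$, at least half of the uses of such an edge have $\|w^j-\wbar\|\le\eta$. By \eqref{eq:past} with $n_e=N_e$, one of them has $h_e(\theta^k,w_e^j)=o(1)$. Now let $\eta\to0$.

Fix $i$, assume \eqref{eq:rank} for $i-1$ if $i\ge2$, and write $T=N_{(i)}$. Call $e\in\E^\infty$ \emph{heavy at $k$} if $\wbar_e>0$ or $N_e(k)>T(k)$, and \emph{light at $k$} otherwise. The inequality $N_e(k)>T(k)$ forces $i\ge2$ and $N_e(k)\ge N_{(i-1)}(k)$. So part (b), together with \eqref{eq:rankexact} for $i-1$, gives
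\begin{equation}\label{eq:heavy}
\max\{h_e(\theta^k,\wbar_e):\ e\text{ heavy at }k\}\longrightarrow0 .
\end{equation}

\emph{Small deviations.} Fix $\rho>0$, and consider a large $j\le k$ with $\chi(\theta^{j-1})\ge\rho$. By \eqref{eq:heavy}, stage $j$ uses an edge $e$ that is light at $j-1$ and has $h_e(\theta^{j-1},w_e^j)\ge\rho$. This stage is among the first $T(k)+1$ uses of $e$. Applying \eqref{eq:next} to those uses, we obtain
\begin{equation}\label{eq:chi}
\#\{j\le k:\chi(\theta^{j-1})\ge\rho\}=o(T(k)).
\end{equation}
Lemma~\ref{lem:compare}(ii) then gives
\begin{equation}\label{eq:gap}
b_\eta(k)-b_{\eta_*}(k)=o(T(k))\qquad\text{for every }\eta\in(0,\eta_*).
\end{equation}

\emph{Large deviations.} It remains to show that $b_{\eta_*}(k)=o(T(k))$. Suppose instead that $b_{\eta_*}(k)\ge2\gamma T(k)$ for infinitely many $k$, where $0<\gamma\le1/2$. Fix $\eta\in(0,\eta_*)$. For each such $k$, let $k'\ge k$ be the first time with $\|w^{k'+1}-\wbar\|\le\eta$. It exists by (b). Then
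\[
b_\eta(k')\ge2\gamma T(k)+(k'-k)\ge2\gamma T(k').
\]
By \eqref{eq:gap}, $b_{\eta_*}(k')\ge\gamma T(k')$ when $k$ is large. From the stages $j$ counted by $b_{\eta_*}(k')$, discard those that
\begin{itemize}
\item use an edge outside $\E^\infty$, or have $\chi(\theta^{j-1})\ge\eta$; or
\item use an edge $e$ that is light at $k'$ and has $h_e(\theta^{k'},w_e^j)+h_e(\theta^{j-1},w_e^j)\ge\eta$.
\end{itemize}
By \eqref{eq:chi}, \eqref{eq:past} and \eqref{eq:next}, only $o(T(k'))$ stages are discarded. For large $k$, some stage $j$ therefore remains.

Put $\theta=\theta^{k'}$ and $\theta'=\theta^{j-1}$. Then $\|w(\theta)-\wbar\|\le\eta$ and $\|w(\theta')-\wbar\|>\eta_*$. Consider an edge $e\in\E^j\cup\supp(\wbar)$. If $e$ is light at $k'$, then $e\in\E^j$, and both beliefs have error at most $\eta$ at $w_e^j$. If $e$ is heavy at $k'$, then for large $k$ the belief $\theta$ has error at most $\eta$ at $\wbar_e$ by \eqref{eq:heavy}, and $\theta'$ has error at most $\eta$ at $\wbar_e$ or at $w_e^j$.

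Let $\eta\to0$ along a sequence for which these beliefs converge and these sets of edges stay fixed. The limit beliefs satisfy the hypotheses of Lemma~\ref{lem:compare}(i), but their loads are at least $\eta_*$ apart. This contradiction completes the induction.

\emph{Conclusion.} By \eqref{eq:rankexact} with $i=m$, every limit point of $(\theta^k)$ is exact at $\wbar_e$ on every $e\in\E^\infty$. Its load vanishes outside $\E^\infty$. By (b), some limit point has load $\wbar$, and then all of them do by Lemma~\ref{lem:compare}(i). Hence $w^k\to\wbar$, and each limit point forms a rest point with $\wbar$.
\end{proof}

\subsection{A True State with Positive Prior Probability}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
If the state is drawn from $\theta^0$, then $\int\psi\,d\theta^k$ is a bounded martingale for each continuous $\psi$. A countable dense family of such functions shows that $\theta^k$ converges almost surely. This remains true after conditioning on the event that the state is $s^*$, which has positive probability. The loads converge by continuity, and the limit is a rest point by (a). Summability follows from Proposition~\ref{prop:rate} below with $r=0$, whose proof does not use (d).
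\end{proof}

\section{Rest Points Analysis}\label{sec:rest}

We first compare the loads with complete information equilibria. We then give a condition for complete learning, and finally show by examples why Theorem~\ref{thm:main} has its qualifications.

\subsection{Comparison with Complete Information Equilibrium}

Under (C1), every rest load $\wbar\ne w^*$ satisfies $C(\wbar)>C(w^*)$. To see this, apply Lemma~\ref{lem:order} to the point mass at $s^*$. This is a strict version of Proposition~1 of \citet{wu2019}.

The next result bounds the distance to the set $\W_0$ of complete information equilibria of subnetworks. Let $\Gamma(s)=\max_{w\in\W}\|\ell^s(w)-\ell^*(w)\|$, let $L=\max_s\Gamma(s)$, and let $B_r=\{s:\Gamma(s)\le r\}$.

\begin{proposition}\label{prop:rate}
Assume (A1) and (A2). Suppose that $\ell_e^*(y)-\ell_e^*(x)\ge\alpha(y-x)$ for all $e$ and $x\le y$, where $\alpha>0$. Then, on every network and for every $k$,
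\[
\mathbb E\sum_{j\le k}\dist(w^j,\W_0)^2\le\frac{4\sigma_+^2+2L^2}{\alpha^2}\ \inf_{r\ge0}\left\{\frac{kr^2}{2\sigma_-^2}+\log\frac1{\theta^0(B_r)}\right\}.
\]
If $w^k$ converges to a rest load $\wbar$, then $\dist(w^j,\W_0)=\|w^j-\wbar\|$ for all large $j$.
\end{proposition}

The bound is uniform in $k$ when $s^*$ has positive prior probability. It is $O(\log k)$ when $\St$ is a box in Euclidean space, the costs are uniformly Lipschitz in $s$, and the prior has a density bounded away from zero: take $r=k^{-1/2}$.

\begin{proof}
Let $\xi^j=\int\delta^j(s)\,\theta^{j-1}(ds)$, and let $v^j\in\W_0$ be the true equilibrium on $\E^j$. The equilibrium conditions for $v^j$ and $w^j$ give
\[
\alpha\|w^j-v^j\|^2\le\ip{\ell^*(w^j)}{w^j-v^j}\le\ip{\ell^*(w^j)-\ell^{\theta^{j-1}}(w^j)}{w^j-v^j}\le\|\xi^j\|\,\|w^j-v^j\|.
\]
So $\dist(w^j,\W_0)\le\|\xi^j\|/\alpha$. We bound the errors $\xi^j$ by the information argument of \citet{barron1998}.

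Given the past, let $p_j$ and $q_j$ be the true and the predictive density of the observation in stage $j$. For a unit vector $u$, let $X$ be the inner product of $u$ with the observation minus its true mean. By Cauchy--Schwarz,
\[
\ip{u}{\xi^j}^2=\Big(\int X(q_j-p_j)\Big)^2\le2\int X^2(p_j+q_j)\int(\sqrt{p_j}-\sqrt{q_j})^2\le(4\sigma_+^2+2L^2)\,\mathrm{KL}(p_j\|q_j).
\]
Maximizing over $u$ gives the same bound for $\|\xi^j\|^2$. By the chain rule,
\[
\mathbb E\sum_{j\le k}\mathrm{KL}(p_j\|q_j)=-\mathbb E\log\int e^{Z_k-V_k/2}\,d\theta^0 .
\]
Restrict the integral to $B_r$ and apply Jensen's inequality. Since $\mathbb EZ_k(s)=0$ and $V_k\le kr^2/\sigma_-^2$ on $B_r$, the stated bound follows. The last claim holds because $\W_0$ is finite and contains $\wbar$.
\end{proof}

\subsection{Complete Learning}

\citet[Proposition~2]{wu2019} show that known free-flow times give complete learning in their model. This extends to our setting without (C1) or (C3).

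\begin{proposition}\label{prop:complete}
Assume (A1) and (A2), and suppose that $\ell_e^s(0)$ does not depend on $s$ for any edge $e$. Then $w^k\to w^*$ almost surely, for every prior and every true state in its support.
\end{proposition}

\begin{proof}
If $\theta$ is consistent with $w$, then $\ell^\theta(w)=\ell^*(w)$ on all edges, used or not. Hence $w^*$ is the only rest load. Condition (C2) holds, so by Theorem~\ref{thm:main}(b) every limit point $\bar\theta$ of the beliefs is consistent with $w^*$. Thus $\ell^{\bar\theta}(w^*)=\ell^*(w^*)$, and $w(\bar\theta)=w^*$.
\end{proof}

\subsection{Examples and Discussion}

For a network $\Net$, let $\Net^+$ be obtained by adding an edge $f$ in parallel with $\Net$, and then an edge $g$ in series with the result. Note that $\Net^+$ is series-parallel whenever $\Net$ is.

\begin{theorem}\label{thm:sharp}
Each of the following occurs in a model that satisfies (A1) and (A2), has affine costs, $D=1$ and $\Sigma=I$, and has its true state in the support of the prior.
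\begin{itemize}
\item[(a)] Let $\Net$ be any network that is not series-parallel, and let $\zeta>0$. On $\Net^+$, with probability at least $1-\zeta$, each of three distinct loads is played on a set of stages of upper density one.
\item[(b)] On two parallel edges, (C1) and (C2) hold, but almost surely $w^k$ does not converge.
\item[(c)] On a single edge, (C1) and (C3) hold, but almost surely $\theta^k$ does not converge.
\end{itemize}
In particular, the loads converge in density almost surely in all models on $\Net^+$ covered by Theorem~\ref{thm:main} if and only if $\Net$ is series-parallel.
\end{theorem}

In (a), travelers discover a shortcut, which raises their cost from $34.5$ to $41$, as in the paradox of \citet{braess1968}. They then move to a bypass that costs $37$. Once the evidence about the shortcut is outweighed, they return to their original routes, and the cycle restarts. The prior has a rapidly decreasing sequence of atoms, a device familiar from the inconsistency examples of \citet{freedman1963}.

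\begin{proof}[Proof of (a)]
\emph{The network.} First let $\Net$ be the Wheatstone network. After the common edge $g$, the routes of $\Net^+$ are $(a_1,p_1)$, $(p_2,a_2)$, $(a_1,z,a_2)$ and $(f)$. A state is a pair $(m,u)$, with type $m\in\{0,1,2,*\}$ and $u\in[0,1]$. The true state is $(*,0)$. Edge $g$ costs $x+u$ at load $x$. Under a belief that gives probability $\lambda_m$ to type $m$, the other edges have the expected costs
\[
\begin{array}{c|c|c|c}
a_1,\ a_2&p_1,\ p_2&z&f\\\hline
20x+19\lambda_2(1-x)&24+x+100\lambda_2&x+100\lambda_0&36+x+100\lambda_1
\end{array}
\]
Setting $\lambda_m=1$ defines the costs of type $m$.

Let $P_0=\{p_1,p_2\}$, $P_1=\{z\}$ and $P_2=\{f\}$, with indices modulo $3$. Each route meets exactly one of these sets, and type $i$ adds $100$ to the edges of $P_{i+1}$. Let $v_i$ be the load that splits the demand equally among the routes through $P_i$. Whenever $\lambda_{i-1}+\lambda_*\le1/200$, we have:
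\begin{itemize}
\item[(G1)] If $\lambda_i\ge1/3$, the equilibrium load is $v_i$.
\item[(G2)] The equilibrium load either equals $v_i$, or uses $P_{i+1}$ and avoids $P_{i+2}$.
\end{itemize}
To check these, ignore the common edge $g$. For (G1) with $i=0,1,2$, the used routes at $v_i$ cost at most $35.1$, $41.5$ and $37.5$, respectively. The unused routes cost at least $36$, $44$ and $37.8$. For (G2), we may assume $\lambda_i<1/3$, so that $\lambda_{i+1}>1/2$. At any load, routes through $P_{i+2}$ then cost more than $50$, and routes through $P_i$ cost at most $45.5$. So $P_{i+2}$ is unused. If $P_{i+1}$ is also unused, the load is $v_i$, by symmetry when $i=0$.

Define the \emph{error} of type $m$ in stage $j$ as $\|\delta^j(m,0)\|^2$. It is always below $3\cdot10^4$. Type $i$ has zero error at $v_i$ and at $v_{i-1}$. In the second case of (G2), type $i$ has error at least $10^4$, and type $i+1$ has error at most $2\cdot19^2=722$.

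\emph{The noise.} We have $Z_k(m,u)=Z_k(m,0)+u\sum_{j\le k}\epsilon_g^j$. The finitely many martingales on the right have conditionally Gaussian increments of variance at most $3\cdot10^4$. By the sub-Gaussian tail bound and a union bound over $k$, there is $\beta\ge10$, independent of the prior, such that with probability at least $1-\zeta$,
\[
2\sup_s|Z_k(s)|+10\le R(k):=k^{2/3}+\beta\qquad\text{for all }k\ge0 .
\]
We work on this event.

\emph{The prior.} Put $\tau_n=16^{-n}/2$ and $K_0=0$. Recursively choose $K_n$, a multiple of $n+1$, so that
\begin{equation}\label{eq:K}
10^5\big(K_{n-1}+n+R(k)\big)\le\tau_nk\qquad\text{for all }k\ge K_n/(n+1).
\end{equation}
For $n\ge1$, give the state $t_n=(n\bmod3,\,4^{-n})$ the weight $\pi(t_n)=e^{-K_{n-1}}$. Give $t'_n=(*,4^{-n})$ the weight $\pi(t'_n)=e^{-K_{n+1}}$. The prior is $\pi$ normalized. Its support contains the true state, which is the limit of $t'_n$.

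Define the score $y_k(s)=-\log\pi(s)+V_k(s)/2$. In each stage, the score of $t_n$ or $t'_n$ increases by $\tau_n$ plus half the error of its type. By \eqref{eq:bayes}, any two atoms $s,s'$ satisfy
\begin{equation}\label{eq:score}
\theta^k(\{s\})\le\exp\big(y_k(s')-y_k(s)+R(k)-10\big).
\end{equation}
We prove by induction on $n$ that
\begin{equation}\label{eq:phase}
y_{K_n}(t_n)\le2\tau_nK_n,\qquad w^k=v_{n\bmod3}\ \text{ for }K_n/(n+1)<k\le K_n .
\end{equation}
This gives the conclusion of (a).

\emph{The first phase.} Suppose that $v_1$ was played up to stage $k<K_1$. Then $y_k(t_1)=\tau_1k$. By \eqref{eq:score} and \eqref{eq:K}, the other atoms have total belief at most $2\sum_{l\ge1}e^{2\tau_1K_1-K_l-10}\le e^{-10}$. By (G1), $v_1$ is played again. This proves \eqref{eq:phase} for $n=1$.

\emph{The inductive step.} Assume \eqref{eq:phase} for $n$. Put $i=n\bmod3$ and $G_k=y_k(t_n)-y_k(t_{n+1})$. We claim that
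\begin{equation}\label{eq:lead}
\min\{y_k(t_n),\,y_k(t_{n+1})\}\le3\tau_nk\qquad\text{for }K_n\le k\le K_{n+1}.
\end{equation}
First consider the consequences of \eqref{eq:lead} at one time $k$. The atoms with index below $n$ have scores at least $16\tau_nk$. Apart from $t_n$ and $t_{n+1}$, the remaining atoms have weights $e^{-K_l}$ with $l>n$, and there are at most two for each $l$. By \eqref{eq:score} and \eqref{eq:K}, the belief outside $\{t_n,t_{n+1}\}$ is at most
\[
e^{-10}\Big(2ne^{-12\tau_nk}+2\sum_{l>n}e^{4\tau_nk-K_l}\Big)\le e^{-10}.
\]
So (G2) applies in stage $k+1$. It follows that $G_{k+1}\ge G_k$, and that $G_{k+1}\ge G_k+1$ unless the load is $v_i$. By \eqref{eq:score} and (G1), the load is $v_i$ if $G_k\le-R(k)$, and it is $v_{i+1}$ if $G_k\ge R(k)$.

Now suppose that \eqref{eq:lead} holds at all times in $[K_n,k)$. By these consequences, at most $2R(k)+1$ stages in $(K_n,k]$ have a load other than $v_i$ and $v_{i+1}$. Type $i+1$ has an error only in those stages, and it is at most $722$. Therefore
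\begin{equation}\label{eq:challenger}
y_k(t_{n+1})\le y_j(t_{n+1})+\tau_{n+1}(k-j)+1100R(k)\qquad\text{for }K_n\le j\le k .
\end{equation}
If all stages in $(K_n,k]$ have load $v_i$, then $y_k(t_n)\le2\tau_nk$. Otherwise, let $j+1$ be the first exception. Then $G_j>-R(j)$, so $y_j(t_{n+1})\le2\tau_nj+R(k)$. By \eqref{eq:challenger} and \eqref{eq:K}, $y_k(t_{n+1})\le3\tau_nk$. This proves \eqref{eq:lead} by induction on $k$.

Finally, apply \eqref{eq:challenger} with $j=K_n$, using $y_{K_n}(t_{n+1})\le10^5K_n$. By \eqref{eq:K} for $n+1$,
\[
y_k(t_{n+1})\le2\tau_{n+1}k\qquad\text{for }K_{n+1}/(n+2)\le k\le K_{n+1}.
\]
Since $y_k(t_n)\ge16\tau_{n+1}k$, we have $G_k\ge R(k)$ in this range, and the next load is $v_{i+1}$. This is \eqref{eq:phase} for $n+1$.

\emph{Other networks.} We use \citet[Theorem~3.5]{chen2016}, as restated in \citet[Lemma~13]{macault2022}. If every edge lies on a route and $\Net$ is not series-parallel, then some route visits four vertices $x_1,x_2,x_3,x_4$ in this order, and there are vertex-disjoint paths from $x_1$ to $x_3$ and from $x_2$ to $x_4$ that meet this route only at their ends. These form a subdivided Wheatstone network, with an initial and a final path.

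Give every edge of this subgraph the state-independent cost $\kappa x$, except for one edge on each of the five Wheatstone paths. Choose the cost of that edge so that the path has the total cost in the table. Give all other edges of $\Net$ the cost $1000+x$. They are never used, because $f$ costs at most $137$. For small $\kappa>0$, all costs are strictly increasing and the strict comparisons behind (G1) and (G2) persist. The errors are unchanged, so the proof above applies.
\end{proof}

\begin{proof}[Proof of (b)]
A state $u\in[-1,1]$ has edge costs $x+2+u$ and $x+5$. An additional isolated state $t$ has edge costs $x+2$ and $x$. The prior puts mass $1/2$ on $t$ and spreads the rest uniformly. The true state is $u=0$. Let $\lambda$ be the belief in $t$. Edge $2$ is used only if $\lambda>1/4$, and it carries all the demand if $\lambda\ge9/10$. A belief consistent with a load that uses edge $2$ has $\lambda=0$. Hence $(1,0)$ is the only rest load, and $w^k\to(1,0)$ in density.

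Suppose that edge $2$ is used only finitely often. The odds of $t$ are then at least $c\sqrt n\,e^{-X_n^2/(2n)}$. Here $n=N_1(k)$, the number $c>0$ is a random constant, and $X_n$ is the sum of the noise over the uses of edge $1$. By recurrence of the Gaussian random walk, $X_n$ is bounded along a subsequence. So $\lambda\ge9/10$ infinitely often, a contradiction.

Thus edge $2$ is almost surely used infinitely often. Before each use, the odds of $t$ exceed $1/3$. The event $\{|\epsilon_1^k|\le1,\ \epsilon_2^k\le-4\}$ has a fixed positive probability and multiplies these odds by at least $e^{6.5}>27$. By the conditional Borel--Cantelli lemma, $w^k=(0,1)$ infinitely often.
\end{proof}

\begin{proof}[Proof of (c)]
This example is of the type in \citet{berk1966}. The states are $(u,\kappa)\in([-1,0]\times\{1\})\cup([0,1]\times\{2\})$, with cost $3+u+\kappa(x-1)$. The prior is uniform and the true state is $(0,1)$. The load is always $1$. The posterior of $u$ is $N(X_k/k,1/k)$ conditioned on $[-1,1]$, where $X_k=\sum_{j\le k}\epsilon^j$. Up to $o(1)$, the belief in $\kappa=2$ is therefore the standard normal distribution function at $X_k/\sqrt k$. By the law of the iterated logarithm, it has both $0$ and $1$ as limit points.
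\end{proof}

\section{Concluding Remarks}\label{sec:end}

With a compact infinite state space, traffic can settle down even though the public belief does not. Either (C1) or (C2) selects a single rest load at every true state in the support of the prior, and (C3) then gives convergence along all stages. The proof of Theorem~\ref{thm:main} uses the single origin-destination pair only through (C1). Its other cases therefore hold for several such pairs as well.

Two questions remain open. First, the prior in Theorem~\ref{thm:sharp}(a) is strongly dependent across edges, and we do not know whether (C3) alone gives convergence on every network. Second, the equivalence in Theorem~\ref{thm:sharp} covers only networks of the form $\Net^+$. We have not classified all networks on which every prior leads to convergence in density.

\begin{thebibliography}{99}\small

\bibitem[Barron(1998)]{barron1998}
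A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 1998.

\bibitem[Beckmann et~al.(1956)]{beckmann1956}
M.~Beckmann, C.~B. McGuire, and C.~B. Winsten. \emph{Studies in the Economics of Transportation}. Yale University Press, 1956.

\bibitem[Berk(1966)]{berk1966}
R.~H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics}, 37, 1966.

\bibitem[Braess(1968)]{braess1968}
D.~Braess. \"Uber ein Paradoxon aus der Verkehrsplanung. \emph{Unternehmensforschung}, 12, 1968.

\bibitem[Chen et~al.(2016)]{chen2016}
X.~Chen, Z.~Diao, and X.~Hu. Network characterizations for excluding Braess's paradox. \emph{Theory of Computing Systems}, 59, 2016.

\bibitem[Easley and Kiefer(1988)]{easley1988}
D.~Easley and N.~M. Kiefer. Controlling a stochastic process with unknown parameters. \emph{Econometrica}, 56, 1988.

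\bibitem[Esponda et~al.(2021)]{esponda2021}
I.~Esponda, D.~Pouzo, and Y.~Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. \emph{Journal of Economic Theory}, 195, 2021.

\bibitem[Freedman(1963)]{freedman1963}
D.~A. Freedman. On the asymptotic behavior of Bayes' estimates in the discrete case. \emph{Annals of Mathematical Statistics}, 34, 1963.

\bibitem[Fudenberg and He(2026)]{fudenberg2026}
D.~Fudenberg and K.~He. Patient learning in endogenous environments. arXiv:2611.37896, 2026.

\bibitem[Fudenberg et~al.(2023)]{fudenberg2023}
D.~Fudenberg, G.~Lanzani, and P.~Strack. Pathwise concentration bounds for Bayesian beliefs. \emph{Theoretical Economics}, 18, 2023.

\bibitem[Fudenberg and Levine(1993)]{fudenberg1993}
D.~Fudenberg and D.~K. Levine. Self-confirming equilibrium. \emph{Econometrica}, 61, 1993.

\bibitem[Kaji et~al.(2026)]{kaji2026}
T.~Kaji, M.~Kandori, and Y.~Yamamoto. Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026, 2026.

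\bibitem[Li and Oikonomou(2024)]{li2024}
Y.~Li and A.~Oikonomou. Dynamics and contracts for an agent with misspecified beliefs. arXiv:2405.20423, 2024.

\bibitem[Macault et~al.(2022)]{macault2022}
E.~Macault, M.~Scarsini, and T.~Tomala. Social learning in nonatomic routing games. \emph{Games and Economic Behavior}, 132, 2022. arXiv:2009.11580.

\bibitem[Meigs et~al.(2017)]{meigs2017}
E.~Meigs, F.~Parise, and A.~Ozdaglar. Learning dynamics in stochastic routing games. In \emph{55th Allerton Conference on Communication, Control, and Computing}, 2017.

\bibitem[Milchtaich(2006)]{milchtaich2006}
I.~Milchtaich. Network topology and the efficiency of equilibrium. \emph{Games and Economic Behavior}, 57, 2006.

\bibitem[Russo and Van~Roy(2013)]{russo2013}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{Advances in Neural Information Processing Systems}, 2013.

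\bibitem[Schwartz(1965)]{schwartz1965}
L.~Schwartz. On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4, 1965.

\bibitem[Wu and Amin(2019)]{wu2019}
M.~Wu and S.~Amin. Learning an unknown network state in routing games. arXiv:1905.04433, 2019.

\bibitem[Wu et~al.(2022)]{wu2022}
M.~Wu, S.~Amin, and A.~Ozdaglar. Convergence and stability of coupled belief--strategy learning dynamics in continuous games. arXiv:2206.05637, 2022.

\end{thebibliography}

\end{document}
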